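\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\zo}{\{0,1\}}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\LVC}{\mathsf{LVC}}
\newcommand{\cert}{\mathsf{cert}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\Yes}{\mathsf{Yes}}
\newcommand{\No}{\mathsf{No}}
\newcommand{\mone}{m^{\mathrm{one}}_\epsilon}
\newcommand{\qad}{q^{\mathrm{ad}}_\epsilon}
\newcommand{\qna}{q^{\mathrm{na}}_\epsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
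\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constant-Size Certificates Do Not Make Testing Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the testing versus learning question for classes of Boolean-valued functions in which every
failure of membership is witnessed by at most $r$ labelled points. Any such class can be tested from
$O(\VC^{1-1/r})$ random examples, under every distribution. We show that queries cannot do much
better. There are such classes that require $\VC^{1-O(1/r)}$ adaptive queries, even under the uniform
distribution, with two-sided error, and at a proximity parameter independent of $r$. The lower bound
is polynomial already for $r=4$, and for $r=3$ if the tester is non-adaptive. To our knowledge, no
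polynomial lower bound was known in this setting for any constant $r$.

The proofs rest on a new extremal construction. For every $r\geq 3$ we build $r$-partite hypergraphs
with $N$ vertices per part whose edges split into $N^{r/2-1-o(1)}$ induced matchings, each of size at
least $N/48$. The corresponding construction for graphs, due to Fischer \emph{et al.}, has
$N^{\Theta(1/\log\log N)}$ matchings. As a second application, we prove a space lower bound for
approximate hypergraph matching in data streams.
\end{abstract}

\section{Introduction}

What makes a class of functions easier to test than to learn? The question goes back to Goldreich,
Goldwasser, \& Ron \cite{GGR98}. At constant accuracy, PAC learning a class $\cH$ of functions
$\cX\to\zo$ takes $\Theta(\VC(\cH))$ examples. A tester has one evident advantage over a learner: it
may stop as soon as it has seen a \emph{certificate}, by which we mean a finite set $T\subseteq\cX$
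with a labelling $T\to\zo$ that no function in $\cH$ extends.

Blais, Ferreira Pinto Jr., \& Harms \cite{BFH21} showed that when small certificates are absent,
testing from examples is nearly as hard as learning. Their \emph{lower VC dimension} $\LVC_S(\cH)$ is
the largest $k$ such that all $k$-point subsets of $S$ are shattered. They proved that if
$\LVC_S(\cH)=\VC_S(\cH)=d$ and $|S|\geq 5d$, then distribution-free testing requires
$\Omega(d/\log d)$ examples. They also gave two natural classes, monotone functions and juntas, for
which testing is polynomially cheaper than learning. Both testers search for conflicting pairs of
points.

This paper is about the opposite extreme, where all minimal certificates are small. Define the
\emph{certificate size} of a class as
\[
  \cert(\cH) := \min\{ r : \text{every certificate for $\cH$ contains one with at most $r$ points}\}.
\]
This is also known as the dual Helly number \cite{BHMZ20}. Monotone functions on any partial order
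have certificate size at most 2. For a general $r$, the basic example is the class $\cH_\cG$ of
indicator functions of independent sets in an $r$-uniform hypergraph $\cG$. A labelled set is a
certificate for $\cH_\cG$ exactly when its 1-labelled points contain an edge, so
$\cert(\cH_\cG)\leq r$. Up to negation, $\cH_\cG$ is the set of satisfying assignments of a monotone
$r$-CNF formula.

The LVC method gives only constant bounds for these classes: if $\LVC_S(\cH)\geq\cert(\cH)$, then
every finite subset of $S$ is shattered. It is easy to see that a tester using random examples may
still need polynomially many of them, because it has to wait for $r$ related points to arrive by
chance. But a tester that chooses its queries does not have to wait, and it knows the list of all
potential certificates in advance. So we ask:
\begin{quote}
\emph{If $\cH$ has constant certificate size, can it be tested with far fewer than $\VC(\cH)$ queries,
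say $\VC(\cH)^{o(1)}$?}
\end{quote}

The known upper bounds for general $r$ come from random sampling. They are due to Fischer \emph{et
al.}~\cite{FLN02} for $r=2$, and to Bhattacharyya \& Yoshida \cite{BY13} and Chen, Valeriote, \&
Yoshida \cite{CVY16} in the language of constraint satisfaction. Under the uniform distribution and
at constant distance, the strongest published lower bound that we know, for any constant $r$, is the
one in \cite{FLN02}. It gives $N^{\Omega(1/\log\log N)}$ non-adaptive queries on a domain of size $N$,
and hence $\Omega(\log N/\log\log N)$ adaptive queries.

Polynomial lower bounds are known when the setting is relaxed. Halevy \& Kushilevitz \cite{HK07}
obtain one for monotonicity by hiding the distribution from the tester. Yoshida \cite{Yos26} obtains a
non-adaptive one for monotonicity of \emph{real-valued} functions. The linear lower bound of
Ben-Sasson, Harsha, \& Raskhodnikova \cite{BHR05} applies to classes defined by small constraints,
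but those classes have minimal certificates of unbounded size.

\subsection{Our results}

The answer to the question is no. Let $\mone(\cH)$ be the sample complexity of distribution-free
testing with one-sided error. Let $\qad(\cH)$ and $\qna(\cH)$ be the adaptive and non-adaptive query
complexities of testing with two-sided error under the uniform distribution on a finite domain (see
the Glossary in Appendix~\ref{glossary}). Then
\[
  \qad(\cH)\leq\qna(\cH)\leq\mone(\cH).
\]
Our main theorem shows that, in the worst case over classes of certificate size $r$, all three
quantities are $\VC^{1-\Theta(1/r)}$. Throughout, $r$ is fixed in the $o(1)$ notation.

\begin{theorem}
\label{thm:main}
Let $\epsilon=10^{-7}$. For every $r\geq4$ there are classes $\cH$ with $\cert(\cH)\leq r$ and
arbitrarily large VC dimension $d$ such that
\[
  \qad(\cH)\geq d^{\,\alpha_r-o(1)},\qquad\text{where }
  \alpha_r=\max\left\{\frac1{36},\;1-\frac{27}{r}\right\}.
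\]
On the other hand, for every $\epsilon\in(0,1)$, every class with $\cert(\cH)\leq r$ and VC dimension
$d\geq1$ satisfies $\mone(\cH)=O(d^{1-1/r}/\epsilon^2)$.
\end{theorem}

The lower bound is our contribution; the upper bound follows from standard arguments. For
non-adaptive testers we get much closer to the sampling bound: their advantage over random examples
is worth at most two points of the certificate.

\begin{theorem}
\label{thm:nonadaptive}
For every $r\geq3$ there are $\epsilon>0$ and classes $\cH$ with $\cert(\cH)\leq r$ and arbitrarily
large VC dimension $d$ such that $\qna(\cH)\geq d^{1/3-o(1)}$ if $r=3$, and
$\qna(\cH)\geq d^{1-1/(r-2)-o(1)}$ if $r\geq4$.
\end{theorem}

The following table lists the resulting exponents of the VC dimension. The earlier lower bounds have
exponent 0 in every row.

\begin{center}
\begin{tabular}{l|ll|l}
Certificate size & Adaptive lower bound & Non-adaptive lower bound & Upper bound\\ \hline
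$r=3$ \rule{0pt}{3ex} & none proved here & $1/3$ & $2/3$\\
$r=4$ & $1/36$ & $1/2$ & $3/4$\\
$r\geq 28$ & $1-27/r$ & $1-1/(r-2)$ & $1-1/r$
\end{tabular}
\end{center}

We point out three consequences.

\begin{description}
\item[Active testing.] In the model of \cite{BBBY12}, a tester draws unlabelled examples and pays only
for the labels that it requests. Theorem~\ref{thm:main} shows that $\VC^{1-O(1/r)}$ labels can be
necessary no matter how many unlabelled examples are available. Lower bounds that rely on hiding the
distribution, such as those of \cite{HK07,BFH21}, do not give this conclusion.

\item[Testing assignments to CSPs.] The classifications in \cite{BY13,CVY16} contain an intermediate
case, in which the query complexity is neither constant nor linear. Monotone $r$-CNF formulas fall in
this case. All of our hard classes have the form $\cH_\cG$, so the query complexity for monotone
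$r$-CNF formulas on $N$ variables is $N^{1-\Theta(1/r)}$.

\item[Triangle-free vertex sets.] For $r=3$, the hard property is that of inducing a triangle-free
subgraph of a known graph (Remark~\ref{rem:triangles}).
\end{description}

All of the lower bounds come from one construction of Ruzsa--Szemer\'edi type \cite{RS78}. A matching
in a hypergraph is \emph{induced} if the vertices that it covers span no other edge.

\begin{theorem}
\label{thm:rs-intro}
For every $r\geq3$ and infinitely many $N$, there is an $r$-partite $r$-uniform hypergraph with $N$
vertices in each part whose edge set is a disjoint union of $N^{r/2-1-o(1)}$ induced matchings, each
with at least $N/48$ edges.
\end{theorem}

For graphs, Fischer \emph{et al.}~\cite{FLN02} obtain $N^{\Omega(1/\log\log N)}$ induced matchings of
linear size. Alon, Moitra, \& Sudakov \cite{AMS12} obtain polynomially many, but their size is only
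$N^{1-o(1)}$. Linear size is what gives a constant proximity parameter in testing. It also gives a
constant approximation ratio in streaming: in Section~\ref{sec:streaming} we show that finding a
$(1-\epsilon)$-approximate maximum matching of an $n$-vertex $r$-uniform hypergraph in one pass takes
$n^{r/2-o(1)}$ bits of memory, for a constant $\epsilon=\epsilon(r)>0$.

\subsection{Our techniques}

\paragraph{Induced matchings.}
It helps to view the construction as a protocol among $r$ parties. Each party holds a vertex and
reports whether that vertex is covered by a hidden matching $M_{j'}$. If the vertices form an edge of
$M_j$, all parties should say yes only when $j'=j$. Having polynomially many matchings means that a
vertex is described by $O(|j|)$ bits, where $|j|$ is the length of $j$. Having linear size means that
one vertex reveals only $O(1)$ bits about $j$.

Take $r=3$. As in Behrend's construction \cite{Beh46}, let $j$ and $j'$ be integer vectors of equal
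norm, so that $j=j'$ exactly when $\ip{j}{j'}=\ip{j}{j}$. Split $j$ into three \emph{keys} $u$, $v$,
and $u+v+j$, any two of which are nearly independent of $j$. By linearity, it is enough to check that
$\ip{\kappa}{j'}=\ip{\kappa}{j}$ for each key $\kappa$. We give each key to \emph{two} parties, and they
perform this check using the graph of \cite{FLN02}. That graph is too large to use on $j$ itself.
But an inner product is far shorter than $j$, so here its cost is negligible.

The ingredients are known. Spheres are used for induced or positive matchings in
\cite{RS78,AMS12,Yos26} and for multiparty protocols in \cite{CFL83}, and the keys are distributed as
in replicated secret sharing \cite{ISN87}. The new step is to combine them so that the loss in
\cite{FLN02} is paid only on a short digest.

\paragraph{Adaptive testers.}
A single hidden matching does not fool an adaptive tester, which can simply learn its index. We
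instead use the hypergraph as a code, in which the symbol $j$ is encoded by the vertex set of $M_j$.
Three bits of the encoding certify the symbol, and there are linearly many disjoint such triples. This
gives an \emph{alphabet reduction}: a property defined by forbidden patterns of size $k$ over a large
alphabet becomes a Boolean class of certificate size $3k$. The domain grows by a factor polynomial in
the alphabet size, and distances shrink by a constant factor. We then construct a nearly maximally
hard property whose alphabet size is a small power of its length.

\section{Induced Matchings in Hypergraphs}
\label{sec:rs}

In this section we prove Theorem~\ref{thm:rs-intro}. Write $V(M)$ for the set of vertices covered by
a matching $M$.

\begin{definition}
An \emph{$(r,N,t,m)$-system} consists of disjoint sets $V_1,\dotsc,V_r$ of size $N$, and matchings
$M_j$ indexed by a set of $t$ \emph{colours}. Each $M_j$ has $m$ edges, and each edge has one vertex
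in every part. We require that no edge of $M_j$ is contained in $V(M_{j'})$ when $j\neq j'$.
\end{definition}

\begin{example}
Let $V_1$ and $V_2$ be copies of $\zo^t$. Let $M_j$ join each $x\in V_1$ having $x_j=0$ to the point of
$V_2$ obtained by flipping $x_j$. This is a $(2,2^t,t,2^{t-1})$-system. Its matchings have linear
size, but $N$ is exponential in $t$.
\end{example}

\subsection{A construction for graphs}

We need the following version of the construction of Fischer \emph{et al.}, and include its short
proof.

\begin{lemma}[\cite{FLN02}]
\label{lem:fln}
For every $t\geq4$ there is a $(2,4m,t,m)$-system with $\log m=O(\log t\cdot\log\log t)$.
\end{lemma}
\begin{proof}
Let $D$ be the least even integer above $16\ln t$. By Hoeffding's inequality and a union bound, there
are $\zeta_1,\dotsc,\zeta_t\in\{\pm1\}^D$ with $|\ip{\zeta_y}{\zeta_{y'}}|\leq D/2$ for all
$y\neq y'$. Let both parts be copies of $\bZ_{2D}^D$, take inner products modulo $2D$, and set
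\[
  M_y=\{(x,x+\zeta_y) : \ip{x}{\zeta_y}\in[0,D/2)\}.
\]
The value $\ip{x}{\zeta_y}$ is uniform when $x$ is uniform, so $M_y$ covers a quarter of each part.
Every right endpoint $x'$ of $M_{y'}$ has $\ip{x'}{\zeta_{y'}}\in[D,3D/2)$. If $y\neq y'$ and $x$ is a
left endpoint of $M_{y'}$, then $\ip{x+\zeta_y}{\zeta_{y'}}\in[-D/2,D)$. These two intervals are
disjoint modulo $2D$, so the edge $(x,x+\zeta_y)$ is not contained in $V(M_{y'})$.
\end{proof}

\subsection{Main construction}

The next theorem implies Theorem~\ref{thm:rs-intro}. Its last assertion will be used against
non-adaptive testers.

\begin{theorem}
\label{thm:rs}
Fix $r\geq3$. For every $n\geq4$ there is an $(r,N,t,m)$-system with
\[
  N=2^{2n^2+O(n\log n)},\qquad 2^{(r-2)(n^2-3n)}\leq t\leq 2^{(r-2)n^2},\qquad m\geq N/48.
\]
Moreover, every set of $q$ vertices contains at most $q^{r/2}\cdot2^{O(n\log n)}$ edges.
\end{theorem}
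\begin{proof}
Let $C=2^n$ and $L=4nC$. Indices $i\in[r]$ are cyclic.

\textbf{Colours.} The squared norm takes at most $nC^2$ values on $\{0,\dotsc,C-1\}^n$. So this set
has a subset $A$ of vectors of equal norm with $|A|\geq 2^{n^2-3n}$. A colour is a tuple
$j=(j_1,\dotsc,j_r)$ with $j_1=j_2=0$ and $j_3,\dotsc,j_r\in A$. Thus $t=|A|^{r-2}$.

\textbf{Digests.} For a key $\kappa\in\{0,\dotsc,3L\}^n$ and a colour $j$, define
\[
  \phi(\kappa,j)=\big(\ip{\kappa}{j_3},\dotsc,\ip{\kappa}{j_r}\big)\in Y:=\{0,\dotsc,3nLC\}^{r-2}.
\]
Since $\log|Y|=O(n)$, Lemma~\ref{lem:fln} gives a $(2,4m_0,|Y|,m_0)$-system with colour set $Y$ and
$m_0=2^{O(n\log n)}$. We call it the \emph{small system}, and write $U^-,U^+$ for its parts. Number
its edges of colour $y$ as $(e^-(y,z),e^+(y,z))$ for $z\in\bZ_{m_0}$.

\textbf{Vertices.} Define linear forms
\[
  \lambda_1(u,v)=u,\qquad \lambda_i(u,v)=v\ \text{ for even } i,\qquad
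  \lambda_i(u,v)=u+v\ \text{ for odd } i\geq3 .
\]
Cyclically consecutive forms are distinct. Hence $\Lambda_i:=(\lambda_i,\lambda_{i+1})$ is a bijection
of $G^2$ for every abelian group $G$, and each component of $\Lambda_i^{-1}(x,y)$ is one of $x$, $y$,
$x-y$, $y-x$. Let $B=\{0,\dotsc,L-1\}^n$ and $B^+=\{-C,\dotsc,L+C-1\}^n$. The parts are disjoint
copies of
\[
  V_i=\Lambda_i(B^+\times B^+)\times U^-\times U^+ .
\]
So $N=16|B^+|^2m_0^2=2^{2n^2+O(n\log n)}$.

\textbf{Edges.} The matching $M_j$ has one edge for each choice of $u,v\in B$ and
$a,b\in\bZ_{m_0}$. For each $i\in[r]$, put
\[
  \kappa_i=\lambda_i(u,v)+j_i,\qquad y_i=\phi(\kappa_i,j),\qquad z_i=\lambda_i(a,b).
\]
The vertex of this edge in $V_i$ is
\[
  \big(\kappa_i,\ \kappa_{i+1},\ e^-(y_i,z_i),\ e^+(y_{i+1},z_{i+1})\big).
\]
It belongs to $V_i$ because
$(\kappa_i,\kappa_{i+1})=\Lambda_i\big((u,v)+\Lambda_i^{-1}(j_i,j_{i+1})\big)$, and all entries of
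$\Lambda_i^{-1}(j_i,j_{i+1})$ have absolute value less than $C$.

Given $j$, this vertex determines the edge. Indeed, its two keys determine $(u,v)$, $y_i$, and
$y_{i+1}$. Its last two components then determine $z_i$ and $z_{i+1}$, and these determine $(a,b)$.
So $M_j$ is a matching with $m=|B|^2m_0^2$ edges, and
\[
  N/m=16\left(1+\frac1{2n}\right)^{2n}\leq48 .
\]

\textbf{The matchings are induced.} Suppose that the above edge of colour $j$ is contained in
$V(M_{j'})$, and fix $i\in[r]$. The vertex of the edge in $V_i$ is covered by $M_{j'}$ and displays
the key $\kappa_i$. Therefore $e^-(y_i,z_i)$ is covered by the matching of colour $\phi(\kappa_i,j')$
in the small system. The vertex of the edge in $V_{i-1}$ displays the same key $\kappa_i$, so
$e^+(y_i,z_i)$ is covered by that same matching. These two points form an edge of colour $y_i$ in the
small system. It follows that
\[
  \phi(\kappa_i,j)=y_i=\phi(\kappa_i,j')\qquad\text{for every } i\in[r].
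\]
In other words, each difference $j_p-j'_p$ is orthogonal to all of the keys. For $p\geq3$, the vector
$j_p=\kappa_p-\lambda_p(\kappa_1,\kappa_2)$ is a linear combination of keys, so
$\ip{j_p}{j_p}=\ip{j_p}{j'_p}$. Since $j_p$ and $j'_p$ have equal norms, they are equal. Hence $j=j'$.

\textbf{Edges inside a set.} Fix a set of $q$ vertices. Let $R_i$ be the 0-1 matrix recording which
pairs $(\kappa_i,\kappa_{i+1})$ are displayed by its vertices in $V_i$. The number of tuples
$(\kappa_1,\dotsc,\kappa_r)$ whose consecutive pairs are all displayed is
\[
  \mathrm{tr}(R_1\dotsm R_r)\leq\prod_{i=1}^r\|R_i\|_F\leq q^{r/2}.
\]
Each tuple determines $u$, $v$, and $j$, so it accounts for at most $m_0^2=2^{O(n\log n)}$ edges.
\end{proof}

\begin{remark}
\label{rem:triangles}
For $r=3$, join two vertices when they lie in a common edge of the system. The triangles of this
graph are exactly the edges of the system. To see this, note that three pairwise adjacent vertices
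display keys $(\kappa_1,\kappa_2)$, $(\kappa_2,\kappa_3)$, and $(\kappa_3,\kappa_1)$. The edges that
witness the three adjacencies therefore have the same keys, and so the same colour. They intersect
and belong to one matching, so they coincide.
\end{remark}

\section{General Lower Bound}
\label{sec:general}

We now prove the lower bound of Theorem~\ref{thm:main} for large $r$. There are two ingredients: a
reduction from large alphabets to the Boolean alphabet, and a hard property over a large alphabet.

We will use the following notation for a $(3,W,t,m)$-system. Its parts are $W_1,W_2,W_3$, and its
edges of colour $\sigma$ are $\{e_1(\sigma,z),e_2(\sigma,z),e_3(\sigma,z)\}$ for $z\in\bZ_m$, where
$e_p(\sigma,z)\in W_p$. For every $z$,
\begin{equation}
\label{eq:certify}
  e_1(\sigma,z),\,e_2(\sigma,z),\,e_3(\sigma,z)\in V(M_{\sigma'})\quad\Longleftrightarrow\quad
  \sigma=\sigma' .
\end{equation}

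\subsection{Ingredient 1: Alphabet reduction}

\begin{definition}
Let $\Gamma$ be a finite set of \emph{cells} and $\Sigma$ a finite alphabet. A \emph{$k$-pattern} is a
set $I$ of $k$ cells with an assignment $\sigma\in\Sigma^I$. It \emph{occurs} in a word
$w\in\Sigma^\Gamma$ if $w|_I=\sigma$. Given a family $\cF$ of $k$-patterns, $w$ is \emph{$\cF$-free} if
no pattern of $\cF$ occurs in it. It is \emph{$\delta$-far} if every set of cells that meets all
occurring patterns of $\cF$ has size at least $\delta|\Gamma|$.
\end{definition}

\begin{lemma}
\label{lem:alphabet}
For every family $\cF$ of $k$-patterns there are a $3k$-uniform hypergraph $\cG$ on a set $\cX$ of
size $|\Gamma|\cdot|\Sigma|^{2+o(1)}$, with $\VC(\cH_\cG)\geq|\cX|/3$, and a map from words $w$ to
functions $f_w:\cX\to\zo$, such that:
\begin{enumerate}
\item each value of $f_w$ can be computed by reading one cell of $w$;
\item if $w$ is $\cF$-free, then $f_w\in\cH_\cG$; and,
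\item if $w$ is $\delta$-far, then $\dist(f_w,\cH_\cG)\geq\delta/144$.
\end{enumerate}
Here $o(1)$ refers to $|\Sigma|\to\infty$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:rs} with $r=3$ and the least $n\geq4$ such that $2^{n^2-3n}\geq|\Sigma|$. This
gives a $(3,W,t,m)$-system with $t\geq|\Sigma|$, $W=|\Sigma|^{2+o(1)}$, and $W\leq48m$. Identify
$\Sigma$ with a set of colours, and let $\cX=\Gamma\times(W_1\cup W_2\cup W_3)$. For each pattern
$(I,\sigma)\in\cF$ and each $z\in\bZ_m$, give $\cG$ the edge
\[
  \{(c,e_p(\sigma_c,z)) : c\in I,\ p\in[3]\}.
\]
The set $\Gamma\times W_1$ contains no edge, so it is shattered. Let $f_w(c,x)=1$ if and only if
$x\in V(M_{w_c})$. The first claim is immediate. By \eqref{eq:certify}, $f_w$ is identically 1 on the
above edge exactly when $(I,\sigma)$ occurs in $w$. This proves the second claim.

For the third, let $h\in\cH_\cG$. For each $z\in\bZ_m$, let $\Gamma_z$ be the set of cells $c$ such
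that $h$ is 0 somewhere on the triple $\{(c,e_p(w_c,z)):p\in[3]\}$. Since $h$ is not identically 1 on
any edge, $\Gamma_z$ meets every occurring pattern. So $|\Gamma_z|\geq\delta|\Gamma|$. The triples for
distinct pairs $(c,z)$ are disjoint, and $f_w$ is 1 on all of them. Hence $h$ differs from $f_w$ on at
least $\delta|\Gamma|m\geq\delta|\cX|/144$ points.
\end{proof}

\subsection{Ingredient 2: A hard property over a large alphabet}

Lemma~\ref{lem:alphabet} costs a factor polynomial in $|\Sigma|$, so we want the alphabet to be small
relative to the length of the word. The idea is to publish a long list of tuples of cells, and to use
short tags in the cells to mark a few of these tuples as active. An active tuple must carry a
Reed--Solomon codeword. The tags of many of its cells identify an active tuple, but the tags of a few
do not.

\begin{lemma}
\label{lem:large}
Fix $s\geq2$ and let $k=3s+1$. For every large enough integer $Q$ there are a family $\cF$ of
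$k$-patterns, with $|\Gamma|=\Theta(Q^s)$ and $|\Sigma|=\Theta(Q)$, and distributions $\Yes$ and $\No$
over words, such that:
\begin{enumerate}
\item a word from $\Yes$ is $\cF$-free with probability at least $0.95$;
\item a word from $\No$ is $0.1$-far with probability at least $0.95$; and,
\item for some $q=\Theta(Q^{s-1})$, the acceptance probabilities under $\Yes$ and $\No$ of any adaptive
algorithm that reads $q$ cells differ by at most $1/16$.
\end{enumerate}
The implied constants depend only on $s$.
\end{lemma}
\begin{proof}
Let $g=20k$ and $K=Q^s$, and fix a prime field $\bF$ with $|\bF|\geq10^4\cdot2^g$. Let
$\Gamma=[g]\times[K]$ and $\Sigma=[Q]\times\bF$. We call the two components of a symbol its \emph{tag}
and its \emph{value}.

A \emph{track} is a tuple $\tau=((a_1,\theta_1),\dotsc,(a_g,\theta_g))\in([K]\times[Q])^g$. Its cells
are $(i,a_i)$ for $i\in[g]$. The cell $(i,a_i)$ \emph{agrees} with $\tau$ if it has tag $\theta_i$.
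Draw a list of $K^3$ independent uniformly random tracks, treating different entries of the list as
different tracks. We will fix the list at the end of the proof.

\textbf{The patterns.} Call a set of points $(i,b_i)\in\bF^2$ \emph{coherent} if some polynomial of
degree less than $s$ passes through $s+1$ of them. Take any track in the list, any $I\subseteq[g]$ of
size $k$, and any values $(b_i)_{i\in I}$ such that $\{(i,b_i):i\in I\}$ is not coherent. Put in $\cF$
the pattern that assigns $(\theta_i,b_i)$ to the cell $(i,a_i)$ for each $i\in I$.

\textbf{The distributions.} Make each track \emph{active} independently with probability $\rho=K^{-2}$,
and let $Z$ be the set of active tracks. Flip an independent fair coin for each cell. A cell is
\emph{owned} by $\tau$ if $\tau$ is the only active track through it and its coin is heads. An owned
cell gets the tag that makes it agree with its owner. All other cells get independent uniform tags.

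In $\No$, all values are independent and uniform. In $\Yes$, each active track $\tau$ draws a uniform
polynomial $P_\tau$ of degree less than $s$, and each cell $(i,a)$ that it owns gets the value
$P_\tau(i)$. The remaining values are independent and uniform.

In the next two steps, probabilities include the choice of the list.

\textbf{Words from $\Yes$ are free.} Ownership does not depend on the entries $\theta_i$ of the tracks,
and the word depends on an entry $\theta_i$ of $\tau$ only if $\tau$ owns the cell $(i,a_i)$. So the
expected number of inactive tracks with at least $k$ agreeing cells is at most
$K^3\cdot2^gQ^{-k}=2^g/Q$. Similarly, the expected number of active tracks with at least $s+1$
agreeing cells that they do not own is at most $K\cdot2^gQ^{-(s+1)}=2^g/Q$.

With probability $1-o(1)$ there is no track of either kind. An occurring pattern would then come from
an active track $\tau$ that owns at least $k-s\geq s+1$ of its cells. The values of these cells lie on
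$P_\tau$, which contradicts the definition of $\cF$.

\textbf{Words from $\No$ are far.} With probability $1-o(1)$ we have $|Z|=(1+o(1))K$. Condition on such
a set $Z$ of positions in the list. Each cell is owned with probability
\[
  \frac12\cdot\frac{|Z|}{K}\left(1-\frac1K\right)^{|Z|-1}=\frac{1+o(1)}{2e}>0.18 .
\]
Changing one active track or one coin changes the number of owned cells by at most $2g$. By
McDiarmid's inequality, at least $0.17gK$ cells are owned, with probability $1-o(1)$.

Call an active track \emph{exceptional} if the points given by the values of its $g$ cells form a
coherent set. This has probability at most $\binom{g}{s+1}/|\bF|\leq10^{-4}$. So with probability at
least $0.99$, at most $|Z|/100$ tracks are exceptional. Any $k$ cells owned by a non-exceptional track
carry an occurring pattern. A set that meets all occurring patterns therefore has size at least
\[
  0.17gK-k|Z|-g|Z|/100=(0.11-o(1))\,gK\geq0.1|\Gamma| .
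\]
Altogether, the word is $0.1$-far with probability at least $0.99-o(1)$.

\textbf{An expansion property of the list.} Let $c=2^{-2g-6}$ and $q=\lfloor cK/Q\rfloor$. We claim
that with probability $1-o(1)$ the list has the following property:
\begin{equation}
\label{eq:expansion}
\begin{gathered}
\text{for every choice of $q$ cells and tags for them,}\\
\text{at most $2^{-g-5}K$ tracks agree with $s$ or more of these cells.}
\end{gathered}
\end{equation}
Fix the cells and tags. The $g$ positions of a random track are independent, and each gives an
agreement with probability at most $q/(KQ)\leq c/Q^2$. So the expected number of tracks with $s$ or
more agreements is at most
\[
  K^3\cdot2^g(c/Q^2)^s=2^gc^sK\leq2^{-g-6}K .
\]
By the Chernoff bound, the number exceeds $2^{-g-5}K$ with probability $e^{-\Omega(K)}$. There are at
most $(gKQ)^q=e^{o(K)}$ choices of cells and tags, which proves the claim.

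By Markov's inequality, the probability that the list violates item 1 is $o(1)$, and the probability
that it violates item 2 is at most $0.2+o(1)$. So we may fix a list that satisfies both items and
\eqref{eq:expansion}.

\textbf{Indistinguishability.} It suffices to consider a deterministic algorithm that reads $q$
distinct cells. Let $E$ be the event that some active track agrees with at least $s$ of the cells
read. Condition on $Z$, the coins, and the tags, whose joint law is the same in $\Yes$ and $\No$. In
both distributions, the values on a set of cells are independent and uniform if no track owns more
than $s$ of these cells. An owned cell agrees with its owner, so every transcript for which $E$ fails
has the same probability in both cases. Hence the acceptance probabilities differ by at most
$\bP[E]$. Here and below, probabilities are under $\No$.

For a track $\tau$, let $\cT_\tau$ be the set of partial transcripts that end at the moment when the
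algorithm reads its $s$-th cell agreeing with $\tau$. Fix $T\in\cT_\tau$ and a set $Z\ni\tau$. We
compare the probability of $T$ when the active set is $Z$ with its probability when the active set is
$Z\setminus\{\tau\}$. Given the active set, the cells are independent, and removing $\tau$ affects
only the tags of the cells of $\tau$. Because of the coins, every tag always has probability at least
$1/(2Q)$. When $\tau$ is active, a tag that makes one of its cells disagree with it has probability at
most $1/Q$. So each of the $s$ agreeing cells in $T$ contributes a ratio of at most $2Q$, and every
other cell of $\tau$ in $T$ contributes at most 2. Thus
\[
  \bP[T\mid Z]\leq2^gK\cdot\bP[T\mid Z\setminus\{\tau\}] .
\]
Averaging over the activity of the other tracks gives
\[
  \bP[\tau\text{ is active and }T\text{ occurs}]\leq\frac{\rho}{1-\rho}\cdot2^gK\cdot\bP[T]
  \leq\frac{2^{g+1}}{K}\,\bP[T].
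\]
Finally, $\sum_\tau\sum_{T\in\cT_\tau}\bP[T]$ is the expected number of tracks, active or not, that
agree with at least $s$ of the cells read. By \eqref{eq:expansion},
\[
  \bP[E]\leq\frac{2^{g+1}}{K}\cdot2^{-g-5}K=\frac1{16}. \qedhere
\]
\end{proof}

\subsection{Proof of the lower bound for large certificate size}

\begin{theorem}
\label{thm:large-r}
For every $s\geq2$ and $\epsilon<1/1440$, there are $(9s+3)$-uniform hypergraphs $\cG$ with
arbitrarily large $d=\VC(\cH_\cG)$ such that $\qad(\cH_\cG)\geq d^{1-3/(s+2)-o(1)}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:alphabet} to the family of Lemma~\ref{lem:large}. The hypergraph is
$(9s+3)$-uniform, and $d=\Theta(|\cX|)=Q^{s+2+o(1)}$. A tester run on $f_w$ reads one cell of $w$ per
query. It accepts with probability at least $0.95\cdot\frac23$ when $w\sim\Yes$, and at most
$\frac13+0.05$ when $w\sim\No$. The difference is $1/4$, so the tester makes
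$\Omega(Q^{s-1})=d^{(s-1)/(s+2)-o(1)}$ queries.
\end{proof}

For $r\geq28$, take $s=\lfloor(r-3)/9\rfloor\geq2$. Then $9s+3\leq r$ and $s+2\geq r/9$, so we obtain
the exponent $1-27/r$ in Theorem~\ref{thm:main}. For $r\leq27$ that exponent is not positive. The
exponent $1/36$ is proved in the next section.

\section{Small Certificates and Non-Adaptive Testers}

\subsection{From search to testing}

The remaining lower bounds use a standard parity argument (cf.~\cite{FLN02}), which shows that a
tester must locate an edge of a hidden induced matching.

\begin{lemma}
\label{lem:search}
Fix $r\geq2$ and $\gamma>0$, and let $\cG$ be an $r$-uniform hypergraph on a large enough set $\cX$.
Let $S\subseteq\cX$ be a random set such that the edges inside $S$ always form a matching $M$ with
$|M|\geq\gamma|\cX|$. Suppose that every deterministic algorithm making $q$ membership queries to $S$
queries all vertices of some edge of $M$ with probability at most $1/10$. Then $\qad(\cH_\cG)>q$ for
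$\epsilon\leq\gamma2^{-r}$. If the hypothesis holds for non-adaptive algorithms, then
$\qna(\cH_\cG)>q$.
\end{lemma}
\begin{proof}
Let $f_*$ be 0 outside $S$ and uniformly random on $S$. Let $f_{\mathrm{yes}}$ be distributed as $f_*$
conditioned on having an odd number of zeros on every edge of $M$. Let $f_{\mathrm{no}}$ be defined in
the same way with an even number of zeros.

Always $f_{\mathrm{yes}}\in\cH_\cG$. The function $f_{\mathrm{no}}$ is identically 1 on each edge of
$M$ independently with probability $2^{1-r}$. These edges are disjoint, so
$\dist(f_{\mathrm{no}},\cH_\cG)>\gamma2^{-r}$ with probability $1-o(1)$. The acceptance probabilities
of a tester on $f_{\mathrm{yes}}$ and $f_{\mathrm{no}}$ must therefore differ by at least $1/3-o(1)$.

Given $S$, a transcript that does not include a whole edge of $M$ has the same probability under all
three functions. So the difference is at most the probability that the tester queries a whole edge of
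$M$ when run on $f_*$. That run can be simulated with membership queries to $S$ and independent
coins. With $q$ queries, the probability is thus at most $1/10$.
\end{proof}

In each application below, $\cG$ is $r$-partite with parts of equal size. Each part is shattered, so
$|\cX|/r\leq\VC(\cH_\cG)\leq|\cX|$.

\subsection{Certificates of four points}

Alphabet reduction spends three points on each symbol. With overlapping roles, four points can
certify four symbols: each point takes part in three of the four checks.

\begin{theorem}
\label{thm:four}
For $\epsilon=10^{-7}$, there are 4-uniform hypergraphs $\cG$ with arbitrarily large
$d=\VC(\cH_\cG)$ such that $\qad(\cH_\cG)\geq d^{1/36-o(1)}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:rs}, there is a $(3,W,Q,m)$-system with $W=Q^{2+o(1)}$ and $W\leq48m$. Identify its
colours with $\bZ_Q$. For each $i\in[4]$, fix a bijection $\pi_i:[4]\setminus\{i\}\to[3]$. The domain
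$\cX$ is the disjoint union of the four parts
\[
  \cX_p=\prod_{i\in[4]\setminus\{p\}}\big(\bZ_Q\times W_{\pi_i(p)}\big),\qquad p\in[4].
\]
So $|\cX|=4Q^3W^3=Q^{9+o(1)}$. Take any $a\in\bZ_Q^4$, any $\sigma\in\bZ_Q^4$ with
$\sum_i\sigma_i=0$, and any $z\in\bZ_m^4$ with $\sum_iz_i=0$. Give $\cG$ the edge whose vertex in
$\cX_p$ is
\[
  \big(a_i,\ e_{\pi_i(p)}(\sigma_i,z_i)\big)_{i\neq p}\,.
\]
Let $w_1,\dotsc,w_4$ be independent uniformly random permutations of $\bZ_Q$. Let $S$ contain the
vertex $(a_i,x_i)_{i\neq p}$ if and only if $x_i\in V(M_{w_i(a_i)})$ for all $i\neq p$.

By \eqref{eq:certify}, the edge $(a,\sigma,z)$ lies inside $S$ exactly when $\sigma_i=w_i(a_i)$ for
all $i$. There are $Q^3m^3$ such edges, and each is determined by any one of its vertices. Indeed,
the vertex gives three of the $a_i$. These give three of the $\sigma_i$, hence the fourth $\sigma_i$,
and hence the fourth $a_i$. The vertex then gives three of the $z_i$, and hence the fourth. So the
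edges inside $S$ form a matching of size at least $\gamma|\cX|$, where $\gamma=1/(4\cdot48^3)$. Note
that $\gamma/16>10^{-7}$.

A membership query to $S$ can be answered by reading three entries of the permutations. To query a
whole edge inside $S$, an algorithm must cause four entries with sum zero to be read, one from each
permutation. Let $q=\lfloor Q^{1/4}/7\rfloor$, so that at most $3q\leq Q/2$ entries are read. Given
the past, each new entry is uniform over at least $Q/2$ values, and at most $(3q)^3$ values would
complete a zero sum. So the probability of success is at most $2(3q)^4/Q<1/10$. By
Lemma~\ref{lem:search}, $\qad(\cH_\cG)>q=d^{1/36-o(1)}$.
\end{proof}

Theorems~\ref{thm:large-r} and~\ref{thm:four} together prove the lower bound in
Theorem~\ref{thm:main}.

\subsection{Non-adaptive testers}

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
Let $\cG$ be the union of the matchings of an $(r,N,t,m)$-system with $m\geq N/48$, and let
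$S=V(M_j)$ for a uniformly random colour $j$. By Lemma~\ref{lem:search}, we have $\qna(\cH_\cG)>q$ for
$\epsilon=2^{-r}/(48r)$, provided that every set of $q$ vertices contains edges of at most $t/10$
colours.

For $r=3$, use the system of Theorem~\ref{thm:rs}. It has $t=N^{1/2-o(1)}$, and $q$ vertices contain
at most $q^{3/2}N^{o(1)}$ edges. So we may take $q=N^{1/3-o(1)}$.

For $r\geq4$, start with the $(4,N,t,m)$-system of Theorem~\ref{thm:rs}, which has $t=N^{1-o(1)}$. Add
$r-4$ new parts of size $N$. Independently for each colour $j$ and each new part, extend the edges of
$M_j$ by a uniformly random injection of $M_j$ into that part. The result is an $(r,N,t,m)$-system,
since the first four parts already ensure that the matchings are induced.

Fix a small $\eta>0$ and a set of $q=\lfloor N^{1-1/(r-2)-\eta}\rfloor$ vertices. It contains at most
$q^2N^{o(1)}$ of the original edges. So the expected number of extended edges inside it is at most
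\[
  q^2N^{o(1)}\cdot(q/N)^{r-4}\leq N^{1-\eta(r-2)+o(1)}\leq t/100 .
\]
Different colours are extended independently. By the Chernoff bound, the set contains edges of more
than $t/10$ colours with probability at most $2^{-t/10}$. There are at most $(rN)^q=2^{o(t)}$ sets of
$q$ vertices, so some extension works for all of them. Letting $\eta$ tend to 0 slowly with $N$
completes the proof.
\end{proof}

\section{Another Model: Streaming}
\label{sec:streaming}

Goel, Kapralov, \& Khanna \cite{GKK12} showed that induced matchings of linear size give space lower
bounds for approximate matching in graph streams. With the graphs of \cite{FLN02}, their bound is
$n^{1+\Omega(1/\log\log n)}$. We apply their reduction to our hypergraphs.

\begin{theorem}
Fix $r\geq3$ and let $\epsilon=1/(288r)$. Suppose a one-pass algorithm reads the edges of an
$n$-vertex $r$-uniform hypergraph and, with probability at least $2/3$, outputs a matching in it of
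size at least $1-\epsilon$ times the maximum. Then, for infinitely many $n$, it uses $n^{r/2-o(1)}$
bits of memory.
\end{theorem}
\begin{proof}
Take the system of Theorem~\ref{thm:rs}. The first part of the stream contains each of its edges
independently with probability $1/2$. Let $X_j\in\zo^m$ record which edges of $M_j$ are present, and
let $\Pi$ be the memory state after this part. The second part depends on a colour $j$. For each
vertex of the system outside $V(M_j)$, it contains an edge made of that vertex and $r-1$ new vertices.
Thus $n=\Theta(N)$.

With probability $1-o(1)$, the maximum matching has size between $r(N-m)+m/3$ and $rN$. In any
matching, at most $r(N-m)$ edges leave $V(M_j)$, and all the other edges belong to $M_j$. So for each
$j$, with probability at least $1/2$, the output names at least $m/3-\epsilon rN\geq m/6$ coordinates
of $X_j$, all of which equal 1.

Let $R$ be the randomness of the algorithm. The output is a function of $(\Pi,R,j)$, so
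$H(X_j\mid\Pi,R)\leq1+m-m/12$. Since the $X_j$ are independent,
\[
  H(\Pi)\geq\sum_jI(X_j;\Pi\mid R)\geq t\,(m/12-1)=N^{r/2-o(1)}. \qedhere
\]
\end{proof}

\section{Upper Bound}

It remains to prove the upper bound in Theorem~\ref{thm:main}. We combine the sampling argument of
\cite{FLN02,BY13} with uniform convergence, which replaces the size of the domain by the VC
dimension. On infinite domains we make the usual measurability assumptions.

\begin{theorem}
If $\cert(\cH)\leq r$ and $\VC(\cH)=d\geq1$, then $\mone(\cH)=O(d^{1-1/r}/\epsilon^{2-1/r})$.
\end{theorem}
\begin{proof}
The tester rejects exactly when its sample contains a certificate, so it has one-sided error. Suppose
that $\dist_\cD(f,\cH)>\epsilon$. For the analysis, draw $n=\Theta(d/\epsilon^2)$ labelled examples. By
uniform convergence (see e.g.~\cite{SSBD14}), with probability at least $9/10$, every $h\in\cH$ errs
on at least $\epsilon n/2$ of them.

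In that event, take a maximal family of disjoint subsets of $[n]$, each of which has size at most $r$
and indexes a certificate. The remaining examples contain no certificate of size at most $r$, so some
$h\in\cH$ is correct on all of them. The family therefore has at least $\epsilon n/(2r)$ members.

Keep each example independently with probability $\rho=\min\{1,(6r/(\epsilon n))^{1/r}\}$. Some member
of the family is kept in full with probability at least $1-e^{-3}$. By Markov's inequality, at most
$10\rho n$ examples are kept with probability at least $9/10$. Given their number, the kept examples
are independent draws from $\cD$. So $\lceil10\rho n\rceil=O(d^{1-1/r}/\epsilon^{2-1/r})$ examples
contain a certificate with probability at least $0.8-e^{-3}>2/3$.
\end{proof}

\section{Remarks on the Smallest Certificate Sizes}

Our construction uses three parties in an essential way. Every key must be held by two parties, and
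no party may hold all of the keys. It therefore gives no improvement for graphs, or for the case
$r=2$ that includes monotonicity.

The adaptive lower bound uses a fourth party. In Theorem~\ref{thm:four}, each vertex is unaware of one
of the four hidden symbols, and three other vertices are needed to certify that symbol. We do not know
whether a class with certificate size 3 can require polynomially many adaptive queries at constant
distance.

Finally, we have not optimized the constant 27 in Theorem~\ref{thm:main}. It remains open whether the
optimal adaptive exponent is $1-(1+o(1))/r$ as $r\to\infty$, as Theorem~\ref{thm:nonadaptive} shows it
to be for non-adaptive testers.

\appendix

\section{Glossary}
\label{glossary}

A set $T\subseteq\cX$ is \emph{shattered} by $\cH$ if every labelling of $T$ extends to a function in
$\cH$. The size of the largest shattered subset of $S$ is $\VC_S(\cH)$, and $\VC(\cH)=\VC_\cX(\cH)$.
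For a distribution $\cD$ on $\cX$, let
$\dist_\cD(f,\cH)=\inf_{h\in\cH}\bP_{x\sim\cD}[f(x)\neq h(x)]$. We omit $\cD$ when it is uniform.

\begin{definition}
An \emph{$\epsilon$-tester} for $\cH$ under $\cD$ accepts each $f\in\cH$ with probability at least
$2/3$, and rejects each $f$ with $\dist_\cD(f,\cH)>\epsilon$ with probability at least $2/3$. It has
\emph{one-sided error} if it always accepts $f\in\cH$. The tester knows $\cH$, and its running time is
unrestricted.
\begin{itemize}
\item $\mone(\cH)$ is the least number of independent examples $(x,f(x))$, with $x\sim\cD$, used by a
one-sided tester that is correct for every $\cD$ without knowing it.
\item $\qad(\cH)$ is the least number of values of $f$ read by a tester under the uniform
distribution, when each query may depend on the earlier answers.
\item $\qna(\cH)$ is the same quantity when all queries must be chosen before any answer is seen.
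\end{itemize}
\end{definition}

\end{document}
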